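\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{On optimal losses of ReLU Wasserstein GANs with non-Gaussian data: integer exponents of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wasserstein generative adversarial network (WGAN) turns Gaussian noise into an approximation of a data distribution. For scalar non-Gaussian data, Huang \emph{et al.} found the optimal generator with one ReLU neuron, using the fact that such a generator is monotone. We determine how far the optimal loss falls with $n$ neurons. For smooth positive densities on a compact interval, monotone generators cannot beat $n^{-2}$, but generators that fold the noise can. For an open dense set of these densities, the optimal loss has exact order $n^{-m}$ for an integer $m\ge2$ depending on the density, and every such integer occurs. The exponent is not set by smoothness. It is at most $m$ as soon as $\int|f^{(m-1)}|^{1/m}$ is larger for the data density $f$ than for the Gaussian density, and this threshold cannot be lowered. Uniform data are exceptional: their optimal loss lies between $n^{-Cn}$ and $n^{-cn}$.
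\end{abstract}

\section{Introduction}
A Wasserstein generative adversarial network (WGAN) \cite{WGAN} passes noise through a neural network, the generator, and tunes the weights to bring the output close to the data in Wasserstein distance. In the population problem the data distribution is known, so the optimal loss measures what the architecture itself can do.

Few population problems have been solved. Feizi \emph{et al.} \cite{Feizi} treated linear generators with Gaussian data. For scalar non-Gaussian data, Huang \emph{et al.} \cite[Theorem 1]{Huang} gave a closed form for the best generator $\theta_1+\theta_2\max\{0,Z\}$ with Gaussian input $Z$. This generator is monotone, so the optimal coupling is explicit and the problem reduces to least squares. Its output, however, has an atom of mass at least $1/2$. It is natural to ask how far more neurons can lower the loss, and whether monotone generators remain the right ones.

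Most earlier bounds on generator size come from approximating a chosen transport map \cite{Baptista,Zech}, a histogram \cite{Perek} or a discrete distribution \cite{Yang}. The closest work is that of Bailey and Telgarsky \cite{BT}. They convert Gaussian noise into uniform data with error $\epsilon$ by approximating the Gaussian distribution function with a deep network of $O(\log^5(1/\epsilon))$ nodes. They also prove a lower bound for \emph{uniform} noise, where the generated distribution function is piecewise linear. That argument does not apply to Gaussian noise, because each linear piece then produces a curved density, and overlapping pieces can reinforce or cancel one another.

In this paper, we show that these overlaps decide the rate. The Gaussian density offers a limited amount of derivative of each order, which a generator can redistribute but cannot enlarge (Theorem \ref{thm:lower}). For generic smooth data, the optimal loss has order $n^{-m}$, where $m$ is the first order at which the data distribution function cannot be matched. Every integer $m\ge2$ occurs (Theorem \ref{thm:main}). Hence any extension of \cite{Huang} that keeps the generator monotone can miss the optimum by an arbitrarily large power of $n$. For uniform data, the logarithm of the optimal loss has order $-n\log n$ (Theorem \ref{thm:uniform}). The results are stated in Sec.~\ref{sec:main}, proved in Sec.~\ref{sec:proof}, and applied to explicit distributions in Sec.~\ref{sec:examples}.

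Several ingredients are classical. Integrals of the form $\int|F^{(m)}|^{1/m}$, and the $n^{-2}$ limit for piecewise linear approximation, are familiar from free-knot splines \cite{DL}. The near uniformity of a finely wrapped smooth distribution goes back to Poincar\'e's roulette problem \cite{Feller}. Counting zeros of Gaussian sums along the heat flow was used for mixtures by Kalai, Moitra and Valiant \cite{KMV}.

We write $\gamma$, $\phi$ and $\Phi$ for the standard Gaussian measure, density and cumulative distribution function (CDF). The density of $\mathcal N(0,t)$ is $\phi_t$, the CDF of $\mu$ is $F_\mu$, and $G\#\gamma$ is the law of $G(Z)$ for $Z\sim\gamma$. The Hermite polynomials are $H_k(z)=\E[(z+\mathrm iZ)^k]$. The symbols $\gtrsim$, $\asymp$ and $O(\cdot)$ refer to large $n$ unless another variable is indicated, and their constants may depend on the data. Smooth means $C^\infty$. Endpoints are ignored when intervals are called disjoint.

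\section{Problem Formulation}\label{sec:problem}
Let the data distribution $\mu$ on $\R$ have a finite second moment. We consider the generators
\begin{equation}\label{eq:G}
G_\Theta(z)=\theta_0+\sum_{j=1}^n\theta_j\max\{0,w_jz+b_j\}
\end{equation}
with unrestricted real parameters $\Theta$. The optimal loss of the population WGAN of order $q\in\{1,2\}$ is
\[
L_{n,q}(\mu)=\inf_\Theta W_q(\mu,G_\Theta\#\gamma),
\]
where $W_q$ is the Wasserstein distance. For scalar data, the sliced and unprojected sliced losses of \cite{Huang} coincide with this one. We write $L^{\rm mon}_{n,q}$ when $G_\Theta$ is required to be monotone. The loss is nonincreasing in $n$, and $L_{n,1}\le L_{n,2}$. We therefore prove lower bounds for $q=1$ and upper bounds for $q=2$.

The quantile coupling is optimal on $\R$ \cite[Sec.~2.2]{Villani}. It gives $W_1(\mu,\nu)=\int|F_\mu-F_\nu|$. If $\mu,\nu$ are supported on $[0,1]$ and $\mu$ has density at least $c>0$ there, it also gives
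\begin{equation}\label{eq:W2}
W_2(\mu,\nu)\le c^{-1}\sup|F_\mu-F_\nu|.
\end{equation}

The function \eqref{eq:G} has at most $n$ breakpoints. Conversely, for $n\ge2$, every continuous piecewise affine function with at most $n-1$ breakpoints has this form. Replacing jumps by steep ramps shows that any piecewise affine function with $N$ pieces is an $L^2(\gamma)$ limit of generators with $2N$ neurons. Upper bounds may thus use discontinuous maps.

A \emph{branch} is an affine bijection from a bounded noise interval $I$ onto an output interval $J$. We write its inverse as $z=ax+b$. A \emph{partial generator} is a finite family of branches with disjoint noise intervals. Its density, which has mass less than one, is
\begin{equation}\label{eq:g}
g(x)=\sum_j|a_j|\,\phi(a_jx+b_j)\,1_{J_j}(x).
\end{equation}

A function $h$ is \emph{piecewise smooth} if it is smooth up to the endpoints on each interval of a finite partition. Derivatives are always taken piece by piece, ignoring jumps. Put
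\[
\|h\|_m=\max_{0\le i<m}\ \sup_{[0,1]}|h^{(i)}|,\qquad A_m(h)=\int|h^{(m-1)}|^{1/m},
\]
where the integral is over the domain of $h$. Let $\cD$ be the set of smooth, strictly positive probability densities on $[0,1]$, with the topology generated by all the norms $\|\cdot\|_m$. Let $\cC_m$ be the set of smooth functions on $[0,1]$ that are $\|\cdot\|_m$-limits of densities of partial generators with outputs in $[0,1]$. The sets $\cC_m$ are closed and decrease with $m$. Their definition places no bound on the number of branches.

Table \ref{tab:compare} compares our results with the closest earlier ones.

\begin{table}[!t]
\caption{Scalar generators with Gaussian noise}\label{tab:compare}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
Paper/Theorem & Generator & Data & Result\\ \hline
\cite[Theorem 1]{Huang} & one ReLU & continuous & closed-form parameters\\ \hline
\cite{BT} & deep ReLU & uniform & $O(\log^5(1/\epsilon))$ nodes for loss $\epsilon$\\ \hline
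Theorem \ref{thm:lower} & $n$ ReLUs & $A_m(f)>A_m(\phi)$ & $L_{n,q}\gtrsim n^{-m}$\\ \hline
Theorem \ref{thm:main} & $n$ ReLUs & open dense subset of $\cD$ & $L_{n,q}\asymp n^{-m}$, $m=2,3,\dots$\\ \hline
Theorem \ref{thm:uniform} & $n$ ReLUs & uniform & $\log(1/L_{n,q})\asymp n\log n$\\ \hline
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}
\subsection{Basic lower and upper bounds}
We begin with the limit of monotone generators. It follows from a standard spline estimate, given in Appendix \ref{app:mon}.

\begin{proposition}\label{prop:mon}
Suppose that $\mu$ has a smooth positive density on an open interval where $\Phi^{-1}\circ F_\mu$ is not affine. Then $L^{\rm mon}_{n,1}(\mu)\gtrsim n^{-2}$. In particular, this holds for every density in $\cD$.
\end{proposition}

Without monotonicity, lower bounds come from comparing the data with the noise.

\begin{theorem}\label{thm:lower}
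Suppose that $\mu$ has a smooth density $f$ on an open set $O\subset\R$.
\begin{itemize}
\item[(a)] If $m\ge2$ and $\int_O|f^{(m-1)}|^{1/m}>A_m(\phi)$, then $L_{n,1}(\mu)\gtrsim n^{-m}$.
\item[(b)] If $f''(x)<-2\pi f(x)^3$ at some $x\in O$, then $L_{n,1}(\mu)\gtrsim n^{-3}$.
\end{itemize}
\end{theorem}

Both conditions are invariant under shifts and rescalings of the data. Neither constant can be lowered: Gaussian data give equality in (a), and in (b) at the mode, and have zero loss for $n\ge2$. In the other direction, we have the following bounds.

\begin{proposition}\label{prop:upper}
Let $f\in\cD$.
\begin{itemize}
\item[(a)] $L_{n,2}(f)=O(n^{-2})$.
\item[(b)] If $|f'|\le f^2/2$ on $[0,1]$, then $L_{n,2}(f)=O(n^{-3})$.
\item[(c)] For each $m\ge2$ there is $\eta_m>0$ such that $\|f-1\|_{m-1}<\eta_m$ implies $L_{n,2}(f)=O(n^{-m})$.
\end{itemize}
\end{proposition}

The construction sends $m-1$ adjacent noise intervals onto each output cell of length about $1/n$. Their lengths are tuned to match the mass of the cell and $m-2$ derivatives of the density.

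\subsection{Exact orders of the optimal loss}
Our main result shows that, for generic data, the upper and lower bounds meet at an integer.

\begin{theorem}\label{thm:main}
There are nonempty open sets $\cO_2,\cO_3,\dots\subset\cD$, whose union is dense in $\cD$, such that
\[
L_{n,1}(f)\asymp L_{n,2}(f)\asymp n^{-m}\qquad\text{for every }f\in\cO_m .
\]
For such $f$, the exponent $m$ is the least integer with $f\notin\cC_m$. The set $\cO_m$ contains
\begin{equation}\label{eq:cos}
f(x)=1+\omega^{3/2-m}\cos(\omega x)
\end{equation}
for all sufficiently large $\omega\in2\pi\mathbb N$.
\end{theorem}

The proof has two steps. A loss of $o(n^{-m})$, even along a subsequence, forces $f\in\cC_m$. On a dense open part of the interior of $\cC_m\cap\cD$, we then improve the rate by a full power, to $O(n^{-m-1})$. This jump excludes fractional exponents and logarithmic factors for generic data.

\begin{remark}
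Polynomial densities are dense in $\cD$, so every $\cO_m$ contains some. The exponent therefore does not measure the regularity of the data.
\end{remark}

The word ``dense'' in Theorem \ref{thm:main} cannot be replaced by ``all'', as the uniform density shows.

\begin{theorem}\label{thm:uniform}
Let $\mu$ be uniform on $[0,1]$. There are constants $0<c<C$ such that, for all large $n$,
\[
n^{-Cn}\le L_{n,1}(\mu)\le L_{n,2}(\mu)\le n^{-cn}.
\]
Thus the least width that achieves loss $\epsilon$ has order $\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}

By Proposition \ref{prop:mon}, a monotone generator needs width at least of order $\epsilon^{-1/2}$. For the lower bound in Theorem \ref{thm:uniform}, we build a differential functional that annihilates prescribed Gaussians but not constants. For the upper bound, we move the knots of a zigzag until a number of Taylor coefficients of the error proportional to $n$ vanish.

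\begin{remark}
The same order $\log(1/\epsilon)/\log\log(1/\epsilon)$ appears in \cite{MWY} for Gaussian location mixtures with a common variance and free weights. Here the components of \eqref{eq:g} have arbitrary variances and unit weights, and must come from disjoint noise intervals.
\end{remark}

\section{The Proofs}\label{sec:proof}
\subsection{Proof for Theorem \ref{thm:lower}}
Given a generator $G$ with $n$ neurons, cut the noise line at its breakpoints and at $0$. Let $B_G$ be the set of images of the cut points, so $|B_G|\le n+1$. The image of each piece is a point of $B_G$ or an interval whose finite endpoints lie in $B_G$. Hence, on any open interval that misses $B_G$, the measure $G\#\gamma$ has density
\begin{equation}\label{eq:local}
g(x)=\sum_j|a_j|\,\phi(z_j(x)),\qquad z_j(x)=a_jx+b_j\ne0,
\end{equation}
with at most $n+2$ terms. We first show that a small loss forces derivatives to match on most of the line.

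\begin{lemma}\label{lem:match}
Let $m\ge1$, and let $\mu$ have a smooth density $f$ on a finite union $K$ of compact intervals. Suppose that $\liminf n^mL_{n,1}(\mu)=0$. Then for every $\beta>0$ there are a finite union of intervals $E\subset K$ with $|K\setminus E|\le\beta$, and a partial generator with outputs in $E$, whose density satisfies $|g^{(i)}-f^{(i)}|\le\beta$ on $E$ for $0\le i<m$.
\end{lemma}

\begin{proof}
Let $n\to\infty$ along a sequence of generators $G$ with $W:=W_1(\mu,G\#\gamma)=o(n^{-m})$. Put $U=F_{G\#\gamma}-F_\mu$, so that $\int|U|=W$. Divide $\R$ into cells of length $\ell=\beta/(12(n+1))$. Call a cell \emph{regular} if it lies in $K$ and the concentric open interval of length $3\ell$ misses $B_G$. For large $n$, the regular cells cover all of $K$ except a length $3(n+1)\ell+O(\ell)\le\beta/3$.

On a regular cell, use \eqref{eq:local} to define
\[
V(x)=\sum_j\frac{|a_j|}{1+z_j(x)^2}.
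\]
No $z_j$ vanishes on the tripled cell. So $|z_j|$ varies by a factor of at most $2$ on the cell, and $V$ by a factor of at most $4$. The noise intervals are disjoint, so the integral of $V$ over all regular cells is at most $\int(1+z^2)^{-1}dz=\pi$. Also, $|\phi^{(m)}(z)|\le C(1+z^2)^{-m-1}$ gives $|g^{(m)}|\le CV^{m+1}$.

Discard the regular cells on which the average of $V$ exceeds $3\pi/\beta$ or the average of $|U|$ exceeds $3W/\beta$. By Markov's inequality, their total length is at most $2\beta/3$. Let $E$ be the union of the remaining cells. On each such cell $Q$ we have $V\le12\pi/\beta$, so $U^{(m+1)}=g^{(m)}-f^{(m)}$ is bounded independently of $n$ and $Q$. Taylor's formula and the equivalence of norms on polynomials of degree at most $m$ give, for $1\le i\le m$,
\[
\sup_Q|U^{(i)}|\le C\Big(\ell^{-i-1}\int_Q|U|+\ell^{m+1-i}\sup_Q|U^{(m+1)}|\Big)=O(n^mW+1/n).
\]
This tends to zero. The restriction of $G$ to $G^{-1}(E)$ is the required partial generator once $n$ is large.
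\end{proof}

Every density \eqref{eq:g} obeys two constraints. First, the subadditivity of $t\mapsto t^{1/m}$ and a change of variables give
\begin{equation}\label{eq:budget}
A_m(g)\le\sum_j\int_{J_j}|a_j|\,|\phi^{(m-1)}(a_jx+b_j)|^{1/m}dx=\sum_j\int_{I_j}|\phi^{(m-1)}|^{1/m}\le A_m(\phi).
\end{equation}
Second, $-\phi''=(1-z^2)\phi\le e^{-z^2}\phi=2\pi\phi^3$. A sum of cubes of nonnegative numbers is at most the cube of their sum, so
\begin{equation}\label{eq:peak}
-g''\le2\pi g^3.
\end{equation}

For (a), choose a finite union of compact intervals $K\subset O$ on which the integral still exceeds $A_m(\phi)$. If the conclusion fails, Lemma \ref{lem:match} and \eqref{eq:budget} give
\[
\int_K|f^{(m-1)}|^{1/m}\le A_m(\phi)+|K|\beta^{1/m}+\beta\sup_K|f^{(m-1)}|^{1/m}
\]
for every $\beta>0$, a contradiction. For (b), choose a compact interval $K$ on which $f''+2\pi f^3<0$. If the conclusion fails, Lemma \ref{lem:match} with $m=3$ and small $\beta$ contradicts \eqref{eq:peak}. \qed

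\subsection{Proof for Proposition \ref{prop:upper}}
Fix $k\ge1$ and write $\mathbf jh=(h,h',\dots,h^{(k-1)})$. Call $(z,v)\in\R\times\R^k$ \emph{admissible} if $\phi^{(i)}(z)\ne0$ for $0\le i<k$ and there are distinct nonzero reals $a_1,\dots,a_k$ with
\begin{equation}\label{eq:adm}
v_i=\phi^{(i)}(z)\sum_{j=1}^k|a_j|a_j^{\,i},\qquad0\le i<k .
\end{equation}
The Jacobian $\partial v_i/\partial a_j=(i+1)\phi^{(i)}(z)\operatorname{sign}(a_j)a_j^{\,i}$ is a rescaled Vandermonde matrix, hence invertible. The admissible pairs therefore form an open set. This set is invariant under $v_i\mapsto\alpha^{i+1}v_i$ for $\alpha>0$.

\begin{lemma}\label{lem:build}
Let $f\in\cD$. Let $g$ be the density of a possibly empty partial generator with outputs in $[0,1]$, and let $S$ be a finite union of compact noise intervals that it does not use. Let $\sigma$ be a positive step function on $[0,1]$ with $\int\sigma=1-\int g-\gamma(S)$. Suppose that
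\begin{equation}\label{eq:hyp}
\big(z,\mathbf j(f-g-\sigma)(x)\big)\text{ is admissible for all }z\in S,\ x\in[0,1],
\end{equation}
with both one-sided values included at jumps. Then $L_{n,2}=O(n^{-k-1})$ for every density in some $\|\cdot\|_k$-neighborhood of $f$ in $\cD$.
\end{lemma}

\begin{proof}
The pairs in \eqref{eq:hyp} form a compact subset of an open set. So \eqref{eq:hyp} survives perturbations that are small in $\|\cdot\|_k$, and it suffices to treat $f$ itself.

\emph{Step 1: flattening the spare noise.} The noise outside $S$ and outside the partial generator has mass $\int\sigma$. Split it into finite unions of intervals $R_J$, one for each step $J$ of $\sigma$, with $\gamma(R_J)=\int_J\sigma$. Cut $R_J$ into intervals $I$ of length at most $\tau$, all but finitely many of length exactly $\tau$. Map each of them affinely onto $J$. The resulting density on $J$ is the Riemann sum
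\[
p(x)=|J|^{-1}\sum_I|I|\,\phi(z_I(x)),\qquad z_I(x)\in I .
\]
It is smooth on $J$. As $\tau\to0$ we have $p-\sigma=O(\tau)$ and $p^{(i)}=O(\tau^i)$ for $i\ge1$. Fix $\tau$ so small that \eqref{eq:hyp} holds with $p$ in place of $\sigma$. Then $h=f-g-p$ is positive and $\int h=\gamma(S)$.

\emph{Step 2: generating $h$ from $S$.} Split $S$ and $[0,1]$ into finitely many intervals of matching masses, with $h$ smooth on each output interval. It is enough to treat one such pair, $[z_0,z_1]$ and $[x_0,x_1]$. Cut the latter into $n$ cells of length $\ell$. For the cell $[x,x+\ell]$, define $z$ by $\gamma([z_0,z])=\int_{x_0}^xh$.

Given nonzero $a_1,\dots,a_k$, lay $k$ consecutive noise intervals of lengths $|a_j|\ell$, starting at $z$. Map the $j$-th onto the cell, with orientation $\operatorname{sign}(a_j)$. This produces the density
\[
\tilde h(x+y)=\sum_{j=1}^k|a_j|\,\phi(z+\ell s_j+a_jy),\qquad s_j=\sum_{i<j}|a_i|+\max\{0,-a_j\},
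\]
for $0\le y\le\ell$. We impose the $k$ equations
\begin{equation}\label{eq:cell}
\frac1\ell\int_x^{x+\ell}\tilde h=\frac1\ell\int_x^{x+\ell}h,\qquad\tilde h^{(i)}(x)=h^{(i)}(x),\quad1\le i<k .
\end{equation}
The left sides are smooth in $(z,\ell,a)$ and reduce to \eqref{eq:adm} at $\ell=0$. The right sides are within $O(\ell)$ of $\mathbf jh(x)$. The pairs $(z,\mathbf jh(x))$ lie in a fixed compact set of admissible pairs. By the implicit function theorem and a finite covering, for large $n$ the system has a solution $a$ bounded independently of the cell and of $n$.

By the first equation, the noise intervals of one cell end exactly where those of the next begin, so together they tile $[z_0,z_1]$. Since $(\tilde h-h)^{(k)}$ is bounded, the other equations give $(\tilde h-h)'=O(\ell^{k-1})$. As $\tilde h-h$ has mean zero on each cell, it is $O(\ell^k)$. Its primitive vanishes at all cell endpoints and is therefore $O(\ell^{k+1})$.

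\emph{Step 3: assembling.} Combine the partial generator with the maps of Steps 1 and 2. Replace the map by $0$ on those intervals of Step 1 that miss $[-n,n]$. The result has $O(n)$ pieces and takes values in $[0,1]$. Its CDF differs from that of $f$ by at most $O(n^{-k-1})+2\Phi(-n)$. Now apply \eqref{eq:W2}.
\end{proof}

For (a) and (b), take $g=0$ and $S=\{1/2\le|z|\le3\}$, so that $s:=\gamma(S)>0.6$. Let $\sigma$ consist of the averages of $(1-s)f$ over a fine partition. Then $h=f-\sigma$ is uniformly close to $sf$, and $h'=f'$. For $k=1$, every pair with $v_0>0$ is admissible, which proves (a). For $k=2$, taking $a_1>0>a_2$ in \eqref{eq:adm} shows that $(z,v)$ is admissible whenever
\[
v_0>0,\qquad|v_1|<v_0^2\,|z|/\phi(z).
\]
On $S$ we have $|z|/\phi(z)>1.42$, and $1.42s^2>1/2$. This proves (b).

For (c), let $\zeta$ be any point with $\phi^{(i)}(\zeta)\ne0$ for $0\le i<k$, and put $v_i=\phi^{(i)}(\zeta)\sum_{j=1}^kj^{i+1}$. By openness and scaling, there is $\rho>0$ such that, for every $\alpha>0$,
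\begin{equation}\label{eq:box}
(z,w)\text{ is admissible if }|z-\zeta|\le\rho\text{ and }|\alpha^{-i-1}w_i-v_i|\le\rho\text{ for }0\le i<k.
\end{equation}
Take $k=m-1$. By Poisson summation, $\sum_{l\in\mathbb Z}\phi^{(i)}(\zeta+l\tau)\to0$ as $\tau\to0$, for each $i\ge1$. So there is a finite set $\Lambda\not\ni\zeta$ with
\[
\Big|\phi^{(i)}(\zeta)+\sum_{z\in\Lambda}\phi^{(i)}(z)\Big|\le\frac{\rho}{2k^{k+1}},\qquad1\le i<k.
\]
Let $S$ be the interval with left endpoint $\zeta$ and mass $\alpha v_0$, and put
\[
g(x)=\sum_{z\in\Lambda}\sum_{j=1}^k\alpha j\,\phi\big(z+\alpha j(j-1)/2+\alpha jx\big),\qquad0\le x\le1 .
\]
For small $\alpha$, these branches use disjoint noise intervals that miss $S$, and the constant $\sigma=1-\int g-\alpha v_0$ is positive. As $\alpha\to0$, the function $h=1-g-\sigma$ satisfies
\[
h=\alpha v_0+O(\alpha^2),\qquad|\alpha^{-i-1}h^{(i)}-v_i|\le\rho/2+O(\alpha),\quad1\le i<k.
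\]
By \eqref{eq:box}, Lemma \ref{lem:build} applies to $f=1$, which proves (c). \qed

\subsection{Proof for Theorem \ref{thm:main}}
\begin{lemma}\label{lem:out}
If $m\ge1$ and $f\in\cD\setminus\cC_m$, then $L_{n,1}(f)\gtrsim n^{-m}$.
\end{lemma}

\begin{proof}
Suppose not. Apply Lemma \ref{lem:match} with $K=[0,1]$ and $\beta=N^{-2}$, and cut $[0,1]$ into $N$ equal blocks. The set $E$ occupies a fraction $\lambda\ge1-1/N$ of each block. Stretch the components of $E$ in the block by $1/\lambda$, and lay them end to end so that they fill it. Composing with this map gives a partial generator whose density satisfies
\[
\tilde g^{(i)}(x)=\lambda^{i+1}g^{(i)}(x'),
\]
where $x'\in E$ lies in the same block as $x$. Hence $\|\tilde g-f\|_m=O(1/N)$. Letting $N\to\infty$ gives $f\in\cC_m$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:in}
Let $k\ge1$, and let $\cV\subset\cD$ be a nonempty open set contained in $\cC_k$. Then $\cV$ has a nonempty open subset on which $L_{n,2}=O(n^{-k-1})$.
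\end{lemma}

\begin{proof}
We first free some of the noise. Take $f\in\cV$ and extend it smoothly beyond $1$. For small $t>0$, choose $b>1$ near $1$ with $\int_0^b(f-t)=1$. The density $b(f(bx)-t)$ on $[0,1]$ tends to $f$ in $\cD$ as $t\to0$. Fix $t$ so that it lies in $\cV\subset\cC_k$. Dilating its approximants by $b$ and discarding outputs beyond $1$ shows that $f-t\in\cC_k$.

Let $g_l$ be densities of partial generators with $\|g_l-(f-t)\|_k\to0$. Let $S_l$ be the noise that they leave unused, so $\gamma(S_l)\to t$. Along a subsequence, the restrictions of $\gamma$ to $S_l$ converge weakly to a measure $\nu\le\gamma$ of mass $t$. The support of $\nu$ is infinite, so it contains a point $\zeta$ with $\phi^{(i)}(\zeta)\ne0$ for $0\le i<k$. Take $v$ and $\rho$ as in \eqref{eq:box}. Then
\[
\liminf_l\gamma\big(S_l\cap(\zeta-\rho,\zeta+\rho)\big)\ge s:=\nu\big((\zeta-\rho,\zeta+\rho)\big)>0 .
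\]
Define
\[
u_\alpha(x)=\sum_{j=1}^k\alpha j\,\phi(\zeta+\alpha jx),\qquad s_\alpha=\int_0^1u_\alpha,\qquad f_\alpha=f+u_\alpha-s_\alpha .
\]
Fix $\alpha>0$ so small that $f_\alpha\in\cV$, $s_\alpha<s$, and $|\alpha^{-i-1}u_\alpha^{(i)}-v_i|\le\rho/2$ on $[0,1]$ for $0\le i<k$.

For large $l$, choose a finite union of compact intervals $S\subset S_l\cap(\zeta-\rho,\zeta+\rho)$ of mass $s_\alpha$. Put $\sigma=\gamma(S_l)-s_\alpha>0$. Then
\[
f_\alpha-g_l-\sigma=u_\alpha+(f-t-g_l)+(t-\gamma(S_l)),
\]
which tends to $u_\alpha$ in $\|\cdot\|_k$. By \eqref{eq:box}, Lemma \ref{lem:build} applies to $f_\alpha$ once $l$ is large.
\end{proof}

Let $\cO_m$ be the set of $f\in\cD\setminus\cC_m$ having a neighborhood in which every density satisfies $L_{n,2}=O(n^{-m})$. This set is open. By Lemma \ref{lem:out}, its members have loss of exact order $n^{-m}$. The same lemma, applied with $m-1$, shows that they belong to $\cC_{m-1}$.

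Next let $e_\omega(x)=\omega^{3/2-m}\cos(\omega x)$ with $\omega\in2\pi\mathbb N$. Then
\begin{equation}\label{eq:wiggle}
\int_0^1e_\omega=0,\qquad\|e_\omega\|_{m-1}=\omega^{-1/2},\qquad A_m(e_\omega)=c_m\omega^{1/(2m)},
\end{equation}
with $c_m>0$. By \eqref{eq:budget}, every member of $\cC_m$ has $A_m\le A_m(\phi)$. Since $A_m(f+e_\omega)\ge A_m(e_\omega)-A_m(f)$, for each $f\in\cD$ we have $f+e_\omega\in\cD\setminus\cC_m$ when $\omega$ is large. Taking $f=1$ and using Proposition \ref{prop:upper}(c) shows that \eqref{eq:cos} lies in $\cO_m$.

Finally, let $\cV\subset\cD$ be nonempty and open. It contains a $\|\cdot\|_{m-1}$-ball of $\cD$ for some $m\ge2$. By \eqref{eq:wiggle}, $\cV\not\subset\cC_m$ for this $m$. Now let $m$ be the least integer with $\cV\not\subset\cC_m$. Proposition \ref{prop:upper}(a) and Lemma \ref{lem:out} give $\cD\subset\cC_1$, so $m\ge2$. The set $\cV\setminus\cC_m$ is nonempty, open and contained in $\cC_{m-1}$. By Lemma \ref{lem:in}, it meets $\cO_m$. Hence $\bigcup_m\cO_m$ is dense. \qed

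\subsection{Proof for Theorem \ref{thm:uniform}: the lower bound}
\begin{lemma}\label{lem:kill}
Let $y_1,\dots,y_r\in\R$ and $0<t_1,\dots,t_r\le t_*$. There are reals $c_0=1,c_1,\dots,c_{2r}$ with $|c_k|\le9^rt_*^{k/2}$ such that
\[
p(y,t)=\sum_{k=0}^{2r}c_k\,\partial_x^k\phi_t(x-y)\big|_{x=0}
\]
vanishes at every $(y_j,t_j)$, and $p(\cdot,t_*)$ is a probability density.
\end{lemma}

\begin{proof}
We may assume that the points $(y_j,t_j)$ are distinct. Choose a nonzero $c\in\R^{2r+1}$ solving the $2r$ linear equations $p=\partial_yp=0$ at these points. We have
\[
p(y,t)=\phi_t(y)Q_t(y/\sqrt t),\qquad Q_t=\sum_kc_kt^{-k/2}H_k\ne0,\qquad p(\cdot,t+s)=p(\cdot,t)*\phi_s .
\]
Let $N(t)\le2r$ count the real zeros of $p(\cdot,t)$ with multiplicity, and let $S(t)$ count its sign changes.

We claim that $N(t+s)\le S(t)$ for $s>0$. Up to a positive factor, $p(sy,t+s)$ equals $\int e^{xy}h(x)dx$, where $h(x)=e^{-x^2/(2s)}p(x,t)$. By the classical rule of signs, this integral has at most as many zeros as $h$ has sign changes. Indeed, this is clear when $h$ has one sign. If $h$ changes sign at $x_0$, multiplying by $e^{-x_0y}$ and differentiating replaces $h$ by $(x-x_0)h$, up to a positive factor outside the integral. This removes one sign change and, by Rolle's theorem, at most one zero. The claim follows by induction.

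Each multiple zero at time $t$ contributes at least $2$ to $N(t)-S(t)$. Passing through the $r$ prescribed points in order of time, we get $S(t_*)=0$. Since $\int p(y,t_*)dy=c_0$, it follows that $c_0\ne0$. Normalize $c_0=1$, so that $p(\cdot,t_*)$ is a probability density.

The polynomial $Q=Q_{t_*}$ has degree at most $2r$, and $\|Q\|_{L^1(\gamma)}=1$. Gaussian hypercontractivity \cite[Ch.~5]{Janson} gives $\|Q\|_{L^4(\gamma)}\le3^r\|Q\|_{L^2(\gamma)}$. H\"older's inequality gives $\|Q\|_{L^2}\le\|Q\|_{L^1}^{1/3}\|Q\|_{L^4}^{2/3}$, so $\|Q\|_{L^2(\gamma)}\le9^r$. The bound on $c_k$ follows from $\|Q\|_{L^2(\gamma)}^2=\sum_kc_k^2t_*^{-k}k!$.
\end{proof}

Let $G$ have $n$ neurons. Put $N=n+2$, $\rho=1/(2N)$ and $U=F_{G\#\gamma}-F_\mu$. Some interval $(x_0-\rho,x_0+\rho)\subset(0,1)$ misses $B_G$. By \eqref{eq:local}, for $|x|<\rho$,
\begin{equation}\label{eq:U}
U'(x_0+x)=\sum_j\phi_{t_j}(x-y_j)-1,
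\end{equation}
with at most $N$ terms and with all $|y_j|\ge\rho$.

Choose $t_*\in\{N^2,2N^2,\dots,(N+1)N^2\}$ so that no $t_j$ lies in $(t_*,t_*+N^2]$. Apply Lemma \ref{lem:kill} to the terms with $t_j\le t_*$. Each remaining term satisfies
\[
0\le p(y_j,t_j)\le\sup\phi_{t_j-t_*}\le\frac1{\sqrt{2\pi}N}.
\]
Hence $\sum_kc_kU^{(k+1)}(x_0)=\sum_jp(y_j,t_j)-1\le-1/2$.

Extend $Y(w)=U(x_0+\rho w/4)$ from $[-1,1]$ to an entire function using \eqref{eq:U}. Since $|c_k|\le9^N(2N^3)^N$, some Taylor coefficient of $Y$ of order at most $2N+1$ has modulus at least $N^{-C_1N}$. Here $C_1$ is an absolute constant, which we take to be an integer.

For complex $|x|\le\rho/4$ we have $\operatorname{Re}(x-y_j)^2\ge\rho^2/2$, and so
\[
|\phi_{t_j}(x-y_j)|\le\sup_{t>0}(2\pi t)^{-1/2}e^{-\rho^2/(4t)}\le1/\rho .
\]
Together with $|Y(0)|\le1$, this gives $|Y|\le N$ on the unit disc. Let $P$ be the Taylor polynomial of $Y$ of degree less than $K=(C_1+3)N$. By Cauchy's estimate, $|Y-P|\le2N^{1-K}$ on $[-1/N,1/N]$.

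Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $K$ are at most $C_2^K$ times its $L^1[-1,1]$ norm, with $C_2$ absolute. Applying this to $P(\cdot/N)$ yields
\[
N^{-(C_1+2)N-1}\le C_2^K\big(8N^2\,W_1(\mu,G\#\gamma)+4N^{1-K}\big).
\]
For large $N$, the last term contributes less than half of the left side. Thus $W_1(\mu,G\#\gamma)\ge n^{-Cn}$. \qed

\subsection{Proof for Theorem \ref{thm:uniform}: the upper bound}
Let $M$ be the largest odd integer with $6M\le n$. Put
\[
\delta=M^{-1/2},\qquad D=\lfloor M/1000\rfloor,\qquad I=\lceil\sqrt{\log M}\,\rceil,\qquad B=e^{M/64}.
\]
All estimates below hold for large $M$. We write $|F|_\rho=\max_{|w|\le\rho}|F(w)|$. We use the elementary bound
\begin{equation}\label{eq:tail}
|\phi(z+s)|\le e^{-z^2/4}\qquad(z\in\R,\ s\in\mathbb C,\ |s|\le|z|/4)
\end{equation}
and the following quadrature estimate, proved in Appendix \ref{app:quad}.

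\begin{lemma}\label{lem:quad}
Let $P_k=\delta^{-k}H_k$, $0\le k\le M/4$, and let $w\in\mathbb C$ with $|w|\le M/4$. Then $|P_k(j\delta)|\le(2M)^k$ for $|j|<M$, and
\[
\Big|2\delta\sum_jP_k(j\delta)\,\phi(j\delta-\delta w)-w^k\Big|\le C(2M)^ke^{-M/8},
\]
where the sum runs over the even, or over the odd, integers $|j|<M$, and $C$ is absolute.
\end{lemma}

\emph{Step 1: the zigzag.} Take central knots $z_j=j\delta+\psi_j$ for $|j|<M$, where $\|\psi\|_\infty\le\delta/4$, and $z_{\pm M}=\pm\sqrt M$. For $1\le i<I$, cut each of the two blocks $\pm[i\sqrt M,(i+1)\sqrt M]$ into $2\lceil M/(2i^2)\rceil$ equal parts, of length at most $i^2\delta$. Number these further knots consecutively. There are fewer than $6M$ knots in all, and the two extreme indices are odd.

Let $G$ interpolate the value $0$ at even knots and $1$ at odd knots, and equal $1$ beyond the extreme knots. It needs at most $n$ neurons. On $[0,1)$, the CDF of $G(Z)$ is the entire function
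\[
F_\psi(w)=\sum_{j\text{ even}}\Big[\Phi\big((1-w)z_j+wz_{j+1}\big)-\Phi\big((1-w)z_j+wz_{j-1}\big)\Big].
\]
It satisfies $F_\psi(0)=0$ and $1-F_\psi(1)=2\Phi(-I\sqrt M)\le M^{-M/2}$.

For an entire function $F$, define
\[
\cR F(w)=\frac{F(w)-(1-w)F(0)-wF(1)}{w(1-w)},
\]
and let $\cT F$ be the Taylor polynomial of $\cR F$ at $0$ of degree less than $D$. Both operators annihilate affine functions. The maximum principle gives $|\cR F|_\rho\le2|F|_\rho$ for $\rho\ge2$. With the norm $\|\sum r_kw^k\|=\sum|r_k|D^k$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|\cT F\|\le2D\,i^D\,|F|_{D/i},\qquad1\le i\le I .
\end{equation}

It suffices to find $\psi$ with $\cT F_\psi=0$. Indeed, adjacent knots are at most $I^2\delta$ apart. For $|w|\le M^{1/4}$, all arguments of $\Phi$ therefore have imaginary part at most $1$ in modulus, so $|F_\psi(w)|\le12M$. Schwarz's lemma then gives $|\cR F_\psi|\le24M^{1-D/4}$ on $[0,1]$. By \eqref{eq:W2},
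\[
L_{n,2}(\mu)\le24M^{1-D/4}+M^{-M/2}\le n^{-cn}.
\]

\emph{Step 2: the error at $\psi=0$.} By Lemma \ref{lem:quad} with $k=0$, the terms of $F_0$ with $|j|<M$ have total derivative $1+O(e^{-M/8})$ on $|w|\le D$. An interval in block $i$ contributes $a\phi(z\pm aw)$ to $F_0'$, where $a\le i^2\delta\le1$ and $|z|\ge i\sqrt M$. By \eqref{eq:tail}, this has modulus at most $e^{-i^2M/4}$ on $|w|\le D/i$. Integrate these bounds, apply \eqref{eq:cauchy} to each contribution, and use $i^D\le e^{i^2M/8}$. Since $B$ absorbs polynomial factors in $M$,
\begin{equation}\label{eq:e0}
\|\cT F_0\|\le Be^{-M/8}=B^{-7}.
\end{equation}

\emph{Step 3: inverting the linear term.} The part of $F_\psi$ that is linear in $\psi$ is
\begin{align*}
\dot F_\psi(w)={}&(1-w)\sum_{j\text{ even}}\psi_j\big[\phi(j\delta+\delta w)-\phi(j\delta-\delta w)\big]\\
&+w\sum_{j\text{ odd}}\psi_j\big[\phi(j\delta-\delta(1-w))-\phi(j\delta+\delta(1-w))\big].
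\end{align*}
Every real polynomial $r$ of degree less than $D$ can be written, linearly in $r$, as
\begin{equation}\label{eq:split}
r(w)=\sum_{l\text{ even},\ l\le D}\big(p_lw^l+q_l(1-w)^l\big),\qquad\sum_l(|p_l|+|q_l|)D^l\le Ce^D\|r\|.
\end{equation}
To see this for $r=w^k$, compare the coefficients of $s^{k+1}$ in the identity
\[
se^{sw}=\frac{se^s}{\sinh s}\cosh(sw)-\frac s{\sinh s}\cosh\big(s(1-w)\big).
\]
The two fractions are analytic for $|s|<\pi$, so their Taylor coefficients are bounded. Thus $|p_l|,|q_l|\le Ck!/l!\le CD^k/l!$, which gives \eqref{eq:split}.

Define $\psi=\psi(r)$ by
\[
\psi_j=-\delta\sum_lp_lP_{l+1}(j\delta)\quad(j\text{ even}),\qquad\psi_j=\delta\sum_lq_lP_{l+1}(j\delta)\quad(j\text{ odd}).
\]
Put $\kappa=\sum_l(|p_l|+|q_l|)(2M)^{l+1}$. Each $l+1$ is odd, so Lemma \ref{lem:quad} gives
\[
\|\psi\|_\infty\le\kappa,\qquad\big|\dot F_\psi-w(1-w)r\big|_D\le CM\kappa e^{-M/8}.
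\]
By \eqref{eq:split}, $\kappa\le CM(2eM/D)^D\|r\|\le CMe^{M/100}\|r\|$. Since $\cT(w(1-w)r)=r$, \eqref{eq:cauchy} yields
\begin{equation}\label{eq:e1}
\|\psi(r)\|_\infty\le B\|r\|,\qquad\|\cT\dot F_{\psi(r)}-r\|\le B^{-7}\|r\|.
\end{equation}

\emph{Step 4: a fixed point.} Only the terms with $|j|<M$ depend on $\psi$. For $|w|\le D$, their arguments move by at most $(2D+1)\|\psi\|_\infty$, and their imaginary parts are at most $2\delta D$ in modulus. We have $|\phi'(x+\mathrm iy)|\le(1+|y|)e^{y^2/2}$ and $2\delta^2D^2\le M/100$. Taylor's formula and \eqref{eq:cauchy} give
\begin{equation}\label{eq:e2}
\|\cT(F_\psi-F_0-\dot F_\psi)\|\le B\|\psi\|_\infty^2 .
\end{equation}
If $\|r\|\le B^{-4}$, then $\|\psi(r)\|_\infty\le B^{-3}\le\delta/4$. By \eqref{eq:e0}, \eqref{eq:e1} and \eqref{eq:e2},
\[
\|r-\cT F_{\psi(r)}\|\le B^{-7}+B^{-11}+B^{-5}\le B^{-4}.
\]
The continuous map $r\mapsto r-\cT F_{\psi(r)}$ thus sends a ball of real polynomials into itself. By Brouwer's theorem it has a fixed point, and there $\cT F_{\psi(r)}=0$. \qed

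\section{Examples with synthetic data}\label{sec:examples}
The following examples are derived from the theorems and involve no simulation. The first threshold in Theorem \ref{thm:lower} is
\[
A_2(\phi)=2\sqrt2\,\Gamma(3/4)\,(2\pi)^{-1/4}\approx2.189 .
\]

\emph{Laplace data.} This is the non-Gaussian test case for the scalar results of \cite{Huang}. At any scale, $A_2(f)=2\sqrt2>A_2(\phi)$, so $L_{n,1}\gtrsim n^{-2}$. For the converse, the map $F_\mu^{-1}\circ\Phi$ is odd and proportional to $-\log(2\Phi(-z))$ for $z\ge0$, so its derivative is Lipschitz. Interpolate it at the knots $\tan(\pi j/(2N))$, $|j|<N$, and extend by constants. The knot spacing near $z$ is $O((1+z^2)/N)$, and the error is $O((1+z^2)^2/N^2)$ on all of $\R$. Hence $L_{n,q}\asymp L^{\rm mon}_{n,q}\asymp n^{-2}$, and folding gains at most a constant factor.

\emph{Log-uniform data.} Let $f(x)=1/(\lambda x)$ on $[1,e^\lambda]$. Then $|f'|=\lambda f^2$ and $A_2(f)=\sqrt\lambda$, and both identities survive rescaling to $[0,1]$. The loss has order $n^{-2}$ for $\lambda\ge4.8$ and is $O(n^{-3})$ for $0<\lambda\le1/2$. So the exponent changes within a single analytic family.

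\emph{An explicit cubic rate.} Let $f(x)=1+\cos(6\pi x)/40$ on $[0,1]$. Then
\[
|f'|<0.472<0.475<f^2/2,\qquad-f''(0)>8.8>6.8>2\pi f(0)^3 .
\]
Proposition \ref{prop:upper}(b) and Theorem \ref{thm:lower}(b) give $L_{n,q}\asymp n^{-3}$.

\section{Conclusion}
We have determined how much the one-neuron WGAN of \cite{Huang} gains from additional neurons. For generic smooth positive densities on an interval, the optimal loss is an integer power of the width, and every exponent from two upward occurs. For uniform data, it decays superexponentially. Monotone generators miss both effects. We have not classified the rates on the nowhere dense set left out by Theorem \ref{thm:main}, nor matched the constants $c$ and $C$ in Theorem \ref{thm:uniform}. Whether gradient training finds the folded generators is also open.

\appendices
\section{Proof for Proposition \ref{prop:mon}}\label{app:mon}
Since $Z$ is symmetric, we may take $G$ nondecreasing. Then $W_1(\mu,G\#\gamma)=\E|G(Z)-T(Z)|$, where $T=F_\mu^{-1}\circ\Phi$. By hypothesis, there is a compact interval $K$ on which $T$ is smooth and $|T''|$ is bounded away from zero. On a subinterval of length $\ell$, every affine function is at $L^1(\gamma)$ distance at least $c\ell^3$ from $T$. This follows by integrating the second difference of step $\ell/3$ over the middle third of the subinterval. The breakpoints of $G$ cut $K$ into at most $n+1$ subintervals, so
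\[
W_1(\mu,G\#\gamma)\ge c\sum_j\ell_j^3\ge c|K|^3/(n+1)^2 .
\]
For $f\in\cD$, the function $\Phi^{-1}\circ F_\mu$ is unbounded on $(0,1)$, hence not affine. \qed

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}
Minkowski's inequality gives $|H_k(z)|\le(|z|+\sqrt k)^k$ for complex $z$. This proves the first claim. For $|y|\le\sqrt M$, it also gives
\begin{equation}\label{eq:P}
|P_k(x+\mathrm iy)|\le(2M)^k\Big(1+\frac{|x|}{2\sqrt M}\Big)^k\le(2M)^ke^{\sqrt M|x|/8}.
\end{equation}
Let $h(z)=P_k(z)\phi(z-\delta w)$, so that $\int_\R h=w^k$. Since $|\delta w|\le\sqrt M/4$, for $|y|\le\sqrt M$ we get
\[
\int|h(x+\mathrm iy)|\,dx\le(2M)^k\,e^{25M/32}\cdot2e^{M/32+M/128}\le2(2M)^ke^M .
\]
We use the following form of \cite[Theorem 5.1]{TW}. Suppose that $h$ is analytic in the strip $|\operatorname{Im}z|<a$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $K$ on each horizontal line. Then the infinite trapezoidal sum with step $\tau$ differs from $\int h$ by at most $2K/(e^{2\pi a/\tau}-1)$.

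With $a=\sqrt M$ and $\tau=2\delta$, the sum over all integers of either parity has error at most $4(2M)^ke^M/(e^{\pi M}-1)$. For $|j|\ge M$, \eqref{eq:tail} and \eqref{eq:P} give $|h(j\delta)|\le(2M)^ke^{-j^2\delta^2/8}$. These terms contribute at most $C(2M)^ke^{-M/8}$ in total. \qed

\end{document}
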